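# Without Linear Independence, Safeguarded Composite-Step Methods Simulate Polynomial Flows and Their Convergence Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite-step methods for equality constrained optimization in which the normal step is bounded by a multiple of $\|\nabla C\,C\|$ and the tangential step lies in the exact null space of the constraint Jacobian. They include El-Alem's trust-region algorithm, with arbitrary parameters and arbitrary bounded Hessian approximations. Given a polynomial vector field and a compact set on which it does not vanish, we construct a polynomial problem on which these methods follow the flow of the field in that set, up to a change of time and summable errors. This happens from an open set of starting points that depends on the parameters. We deduce that, in exact arithmetic and without a stopping test, convergence of the iterates is undecidable on one fixed polynomial problem, even for bounded runs. Finally, for particular admissible parameter values, we give a counterexample to the published termination theorem for El-Alem's algorithm.

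**Key Words.** Equality constrained optimization, trust regions, rank-deficient Jacobians, convergence of iterates, undecidability.

## 1 Introduction

We study iterative methods for the problem

$$\text{(EQ)}\qquad \min f(x)\quad\text{s.t.}\quad C(x)=0,$$

where $f:\mathbb R^n\to\mathbb R$ and $C:\mathbb R^n\to\mathbb R^m$ are smooth, and $\nabla C=[\nabla C_1,\dots,\nabla C_m]$ may lose rank.

The Byrd–Omojokun step (Ref. 2) is the sum of a normal step $s^n$, which reduces the linearized infeasibility, and a tangential step, which reduces a model of $f$. To dispense with linear independence, El-Alem (Ref. 1) added the safeguard $\|s^n\|\le b\|\nabla C\,C\|$. The same safeguard appears in later methods for rank-deficient problems (Refs. 4–5). Landing methods whose normal step is a gradient step satisfy it automatically (Refs. 6–8).

The theories of Refs. 1, 4, and 5 concern residuals. They leave open whether the iterates converge, although Ref. 1 interprets its result in that way. For unconstrained analytic problems, the Łojasiewicz inequality shows that bounded iterates of standard descent methods converge (Ref. 9). Extensions exist for SQP methods under a constraint qualification (Ref. 10), and for quadratic penalty methods in a setting where the limit is a Karush–Kuhn–Tucker (KKT) point (Ref. 11). One might therefore expect polynomial data and the safeguard to be enough.

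Our aim is to show that they are not, and that the possible behavior is as rich as that of polynomial differential equations. We assume exact arithmetic, exact null spaces, and bounded Hessian approximations. In the first two results the stopping test is switched off.

1. **Universality (Theorem 5.5).** For each polynomial vector field and each compact set on which it does not vanish, there is a polynomial problem on which the iterates follow the field for as long as they remain in that set. The objective is a convex quadratic, the feasible set is a linear subspace, and the solution is unique. One problem serves all the methods of Section 2. Only the open set of starting points depends on their constants. The limit set can be a torus of any dimension, and the iterates can follow the Lorenz flow.
2. **Undecidability (Theorem 5.8).** On one fixed problem with rational coefficients, no algorithm can decide from a rational starting point whether the iterates converge, even if they are known to be bounded.
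3. **Nontermination (Theorem 5.9).** The main theorem of Ref. 1 asserts that its stopping test is always met eventually. For suitable admissible parameters, this fails on a problem in two variables.

Earlier failures of constrained Newton-type methods concern convergence to a wrong point (Refs. 12–13). The BFGS method can cycle on a polynomial (Ref. 14). It is also known that vanishing residuals do not imply the KKT conditions without a constraint qualification (Ref. 15). Universality has been proved for potential wells (Ref. 16) and for learning in games (Ref. 17), but we know of no such result for composite-step methods. Our simulation of a machine by a flow adapts the two-phase clock of Branicky (Ref. 18) and the error correction of Graça, Campagnolo, and Buescu (Ref. 19).

Norms are Euclidean unless marked otherwise, and a subscript $k$ denotes evaluation at $x_k$. The columns of $Z(x)$ are an orthonormal basis of the null space of $\nabla C(x)^T$. We write

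$$h=\|C\|^2,\qquad p=\|Z^T\nabla f\|,\qquad q=\|\nabla C\,C\|.$$

Section 2 describes the methods, Section 3 constructs the problem, and Section 4 lists the assumptions. The results are proved in Section 5, and their scope is discussed in Section 6.

## 2 Description of the Methods

At $x_k$ we are given a symmetric matrix $H_k$ with $\|H_k\|\le\kappa$, where $\kappa\ge1$ is fixed. For a step $s$, put

$$\mu(s)=\nabla f_k^Ts+\tfrac12s^TH_ks,\qquad \delta(s)=\|C_k\|^2-\|C_k+\nabla C_k^Ts\|^2 .$$

### 2.1 The Trust-Region Algorithm

The algorithm of Ref. 1 has parameters $b,\rho>0$, $\tau,a_1,\eta_1\in(0,1)$, and $0<\Delta_{\min}\le\Delta_{\max}$. It starts with $r_{-1}=1$.

**Algorithm 2.1.** Iteration $k$ begins with any radius $\Delta\in[\Delta_{\min},\Delta_{\max}]$.

*Step 1.* Let $s^n$ maximize $\delta$ subject to $\|s^n\|\le\min\{\tau\Delta,bq_k\}$.

*Step 2.* Let $s^t$ minimize $\mu(s^n+s^t)$ subject to $\nabla C_k^Ts^t=0$ and $\|s^t\|^2\le\Delta^2-\|s^n\|^2$. If $Z_k^T(\nabla f_k+H_ks^n)=0$, take $s^t=0$ instead. Put $s=s^n+s^t$.

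*Step 3.* Set $r_k=r_{k-1}$. If $\mu(s)\ge r_k\delta(s)/2$, reset $r_k=2\mu(s)/\delta(s)+\rho$.

*Step 4.* Compute the predicted and actual reductions

$$P=-\mu(s)+r_k\delta(s),\qquad A=f_k-f(x_k+s)+r_k\,[h_k-h(x_k+s)].$$

If $A\ge\eta_1P$, set $x_{k+1}=x_k+s$. Otherwise set $\Delta=a_1\|s\|$ and return to Step 1.

The radius update of Ref. 1 is one way of choosing the initial $\Delta$. The stopping test there is $p_k+q_k\le\epsilon$.

### 2.2 A Line-Search Algorithm

For $\beta\ge1$, consider the following condition on a normal step:

$$\text{(N)}\qquad \|s^n\|\le\beta q_k,\qquad \delta(s^n)\ge q_k^2/\beta .$$

The next scheme is of the type used in Refs. 4–5, with an exact tangential step. Its parameters are $\beta_0\ge1$, $r_{\min}>0$, and $\eta_0,\eta_1\in(0,1)$. It requires $Z_k^TH_kZ_k\succeq I/\kappa$.

**Algorithm 2.2.**

*Step 1.* Choose any $d^n$ that satisfies (N) with constant $\beta_0$. Let $d^t$ minimize $\mu(d^n+d^t)$ subject to $\nabla C_k^Td^t=0$. Put $d=d^n+d^t$.

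*Step 2.* Let $\pi_k=\|C_k\|-\|C_k+\nabla C_k^Td\|$. Choose $r_k\ge r_{\min}$ such that $P:=-\nabla f_k^Td+r_k\pi_k\ge\eta_0r_k\pi_k$.

*Step 3.* Set $x_{k+1}=x_k+\alpha d$, where $\alpha$ is the first of $1,\frac12,\frac14,\dots$ that reduces $f+r_k\|C\|$ by at least $\eta_1\alpha P$.

### 2.3 Admissible Steps

A step $s^n+s^t$ is *admissible*, with constants $\beta,\beta'\ge1$, if it satisfies (N) and

$$\text{(T)}\qquad \nabla C_k^Ts^t=0,\qquad \|s^t\|\le\beta'(p_k+\sqrt{q_k}),\qquad \nabla f_k^Ts^t\le-p_k^2/\beta'\ \text{ if } p_k\ge\beta'q_k .$$

For example, fix $\alpha,b>0$. The landing step $-\alpha(Z_kZ_k^T\nabla f_k+b\nabla C_kC_k)$ is admissible, with fixed constants, wherever $\alpha b\|\nabla C_k\|^2\le1$.

## 3 Construction of the Problem

Let $V:\mathbb R^d\to\mathbb R^d$ and $\psi:\mathbb R^d\to\mathbb R$ be polynomial, and let $\phi_t$ be the local flow of $V$. The variables are

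$$x=(\theta,y,u,v,z)\in\mathbb R^d\times\mathbb R\times\mathbb R^d\times\mathbb R^d\times\mathbb R .$$

Put $w=(u,v)$ and $W=(V,\psi V)$, and define

$$\sigma=z^2-W(\theta)^Tw,\qquad g=\|\theta\|^2+y^2,\qquad S=\|u\|^2\theta-(u^T\theta)u+\sigma g\,u .$$

The problem is

$$\min\ f(x)=\tfrac12\big(\|\theta-v\|^2+y^2\big)\quad\text{s.t.}\quad C(x)=(\sigma,w,S)=0. \tag{1}$$

It has $n=3d+2$ variables and $m=n-1$ constraints. The feasible set is the subspace $\{w=0,\ z=0\}$, on which $f=g/2$. At feasible points, the constraint gradients have no $(\theta,y)$-component. Hence the origin is the only solution and the only KKT point.

The mechanism is as follows. The normal steps reduce $z$ slowly and keep $w$ close to $\sigma W(\theta)$. The block $S$ makes the null space a line whose $\theta$-component is parallel to $u\approx\sigma V$. The slope of $f$ along this line is set by $v\approx\sigma\psi V$. Thus the iterates move forward along $V$ where $\psi>0$ and backward where $\psi<0$. Since the null space is a line, $H_k$ cannot turn the tangential step away from it.

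Let $e=w-\sigma W(\theta)$, and define $E\ge0$ by

$$E^2=\|e\|^2-\frac{(W^Te)^2}{1+\|W\|^2}.$$

Then $E\le\|e\|\le(1+\|W\|^2)^{1/2}E$. Substituting $w=\sigma W+e$ gives

$$\sigma(1+\|W\|^2)=z^2-W^Te,\qquad h=\frac{z^4}{1+\|W\|^2}+E^2+\|S\|^2. \tag{2}$$

## 4 Assumptions

**(A1)** $K\subset\mathbb R^d$ is compact and $V$ does not vanish on $K$. The integer $R\ge1$ satisfies $\|\theta\|^2\le R^2-1$ on $K$.

**(A2)** The sequence $\{x_k\}$ is generated on problem (1), without a stopping test, by Algorithm 2.1, by Algorithm 2.2, or by any rule whose steps are admissible with fixed constants at points of the set $\mathcal D$ below.

**(A3)** The starting point satisfies

$$\theta_0\in K,\qquad y_0>0,\qquad R^2+1<g_0<R^2+2,\qquad 0<z_0<z_*,\qquad \|e_0\|<z_0^3 .$$

The constant $z_*>0$ is supplied by Theorem 5.5. The choice $w_0=z_0^2W(\theta_0)/(1+\|W(\theta_0)\|^2)$ gives $e_0=0$. Hence (A3) holds on a nonempty open set whenever $K$ has interior points.

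The analysis takes place in

$$\mathcal D=\{x:\ \theta\in K,\ \ y>0,\ \ R^2\le g\le R^2+3,\ \ 0<z\le\bar z,\ \ E\le8\beta^2z^3\}.$$

Note that $y\ge1$ on $\mathcal D$. We fix $\beta$ first, then $\beta'$, and then take $\bar z$ sufficiently small. Constants in $O(\cdot)$ may depend on the data and on the constants already fixed, but not on $x$, $k$, or $\bar z$.

## 5 Main Results

### 5.1 Universality

We begin with the geometry of problem (1) on $\mathcal D$.

**Lemma 5.1.** Assume (A1). For small $\bar z$, the following hold on $\mathcal D$.

(a) There is $c>0$, independent of $\beta$, such that $cz^2\le\sigma\le\|C\|\le z^2/c$, $\ p\le z^2/c$, and $q\ge cz^3$. Moreover, $q=O(z^3)$ and $q\ge E-O(z^6)$.

(b) The null space of $\nabla C^T$ is spanned by a unit vector $Z$ with

$$Z_w=0,\qquad Z_z=O(z),\qquad Z_\theta=\lambda V+O(z),\qquad Z^T\nabla f=-\lambda\sigma\psi\|V\|^2+O(z^3),$$

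where $\lambda=\lambda(x)$ lies between two positive constants.

(c) Let $s=s^n+tZ$, where $s^n=O(z^3)$ and $t=O(1)$. With $\ell=|t|+\|s^n\|$,

$$\|C(x+s)-C-\nabla C^Ts\|=O(z^2\ell^2+z^3\ell).$$

**Proof.** We have $e=O(z^3)$, so (2) gives $\sigma=z^2/(1+\|W\|^2)+O(z^3)$. Also $w=\sigma W+O(z^3)$. Each component of $S$ is a quadratic form in $(\sigma,u)$ with coefficients that are polynomial in $(\theta,y)$. Hence $S=O(z^4)$ and $\nabla S=O(z^2)$.

It follows that $\nabla C\,C$ has $(\theta,y)$-component $O(z^4)$, $w$-component $e+O(z^6)$, and $z$-component $2z\sigma+O(z^6)$. This proves (a), apart from the bound on $p$.

A vector $\dot x$ lies in the null space exactly when $\dot w=0$, $\dot\sigma=0$, and

$$\big[\|u\|^2\dot\theta-(u^T\dot\theta)u\big]+\sigma\dot g\,u=0 .$$

The bracket is orthogonal to $u$, and both $u$ and $\sigma$ are nonzero. So this equation says that $\dot\theta$ is parallel to $u$ and $\dot g=0$. The remaining components are determined by

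$$\dot y=-\theta^T\dot\theta/y,\qquad \dot z=w^TW'(\theta)\dot\theta/(2z)=O(z\|\dot\theta\|).$$

Since $u/\sigma=V+O(z)$, the normalization $Z_\theta=\lambda u/\sigma$ gives the first three formulas in (b). From $f=g/2-\theta^Tv+\|v\|^2/2$ we get $Z^T\nabla f=-v^TZ_\theta$. This gives the last formula in (b), and the bound $p\le\|v\|\le\|C\|$.

For (c), we use dots for derivatives along the segment from $x$ to $x+s$. On this segment the $z$-coordinate is $O(z)$, and $w$ and $\sigma$ are $O(z^2)$. We have $s_w=O(\|s^n\|)$ and $s_z=O(z|t|+\|s^n\|)$. Therefore $\dot\sigma=O(z^2\ell+\|s^n\|)$ and

$$\ddot\sigma=2s_z^2-2s_w^TW's_\theta-w^TW''[s_\theta,s_\theta]=O(z^2\ell^2+z^3\ell).$$

The product rule gives the same bound for $\ddot S$, and $\ddot w=0$. ∎

The next lemma shows that an admissible step preserves the bound on $E$ and reduces the infeasibility at a definite rate.

**Lemma 5.2.** Assume (A1). Let $s=s^n+tZ$ be admissible at $x\in\mathcal D$, and let $x_+=x+s$. For small $\bar z$, there is a constant $c'>0$ such that

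$$t=O(z^{3/2}),\qquad z_+=z+O(z^{5/2}),\qquad g_+=g+O(z^3),$$

$$c'z^6\le h-h_+\le z^6/c',\qquad E_+\le8\beta^2z_+^3 .$$

**Proof.** Conditions (N) and (T) and Lemma 5.1(a) give $s^n=O(z^3)$ and $t=O(z^{3/2})$. The estimates for $z_+$ and $g_+$ follow from $Z_z=O(z)$ and $Z^T\nabla g=0$.

By Lemma 5.1(c), $h_+=h-\delta(s^n)+O(z^{13/2})$. Since $q^2/\beta\le\delta(s^n)\le2\beta q^2$, the bounds on $h-h_+$ follow.

Now let $x'=x+s^n$. Lemma 5.1(c) gives $h(x')\le h-q^2/\beta+O(z^8)$. From $x$ to $x'$, the term $z^4/(1+\|W\|^2)$ changes by at most $5z^3\|s^n\|\le5\beta z^3q$. Hence (2) yields

$$E(x')^2\le E^2-q^2/\beta+5\beta z^3q+O(z^8).$$

We have $5\beta z^3q\le q^2/(2\beta)+\frac{25}2\beta^3z^6$ and $q^2\ge E^2-O(z^9)$. Thus

$$E(x')^2\le\Big(1-\frac1{2\beta}\Big)E^2+13\beta^3z^6\le(64\beta^4-19\beta^3)z^6 .$$

The further displacement $tZ$ leaves $w$ unchanged, changes $W$ by $O(|t|)$, and changes $\sigma$ by $O(z^2|t|)$. So $E_+=E(x')+O(z^{7/2})$. Since $z_+/z=1+O(z^{3/2})$, the last claim follows. ∎

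We next verify that the trust-region algorithm takes admissible steps, whatever the matrices $H_k$ are.

**Lemma 5.3.** Assume (A1). For Algorithm 2.1 there are constants $\beta,\beta'$ such that the following holds for small $\bar z$. If $x_0,\dots,x_k\in\mathcal D$ and $h_0\ge\dots\ge h_k$, then iteration $k$ accepts a step after finitely many trials, and this step is admissible.

**Proof.** Let $J$ bound $\|\nabla C\|$ on the set $\{g\le R^2+3,\ \|w\|\le1,\ |z|\le1\}$, which contains $\mathcal D$. Define

$$c_0=\min\{\tau,b,J^{-2}\},\qquad L_1=\frac{2+\kappa}{1-\eta_1},\qquad c_1=\min\Big\{1,\frac{c_0}{2L_1}\Big\},\qquad \beta=\max\Big\{b,\frac1{a_1c_0c_1}\Big\}.$$

We omit the index $k$.

By Lemma 5.1, $\nabla C$ has full column rank, and no step of length $O(z^3)$ solves the linearized constraints. Hence the normal step lies on the boundary of its ball, is unique, and belongs to the range of $\nabla C$. In particular, $\|s\|^2=\|s^n\|^2+t^2\le\Delta^2$, where $s^t=tZ$.

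Comparison with a steepest descent step gives the first inequality below, and Step 3 gives the second:

$$\delta(s)\ge c_0q\min\{\Delta,q\},\qquad P\ge\max\{|\mu(s)|,\ r\delta(s)/2\}. \tag{3}$$

*Condition (N).* Call a trial step *short* if $\|s\|\le z^{3/2}$. For a short step, Lemma 5.1(c) and $\|\nabla^2f\|=2$ give

$$|A-P|\le\tfrac12(2+\kappa)\|s\|^2+r\,O(z^5\|s\|).$$

By (3), $P$ is at least a constant times $rz^{9/2}\|s\|$. So the last term is $O(z^{1/2})P$. Consequently,

$$P\le L_1\|s\|^2\quad\text{for every rejected short step.} \tag{4}$$

Since $r\ge1$, (3) and (4) show that a rejected short step has $\|s\|\ge c_1q$. Steps that are not short satisfy this inequality as well. Hence all trial radii are at least $a_1c_1q$, and the number of trials is finite. By (3), every trial satisfies (N).

*The upper bound in (T).* At every trial, $\mu(s)\le\mu(s^n)=O(q)$ and $\delta(s)\ge q^2/\beta$. Each reset value of $r$ is therefore $O(1/q)=O(h^{-3/4})$. The same holds at the earlier iterations, where $h$ was no smaller. Thus $r=O(z^{-3})$.

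The accepted step has $A>0$. Using $\delta(s)=O(z^6)$ and Lemma 5.1(c), we obtain

$$f(x+s)-f(x)\le r\big[\delta(s)+2\|C\|\,\|C(x+s)-C-\nabla C^Ts\|\big]=O(z^3+zt^2+z^2|t|).$$

On the other hand, $f$ is quadratic and $Z^T\nabla^2fZ=1-O(z^2)$. Hence

$$f(x+s)-f(x)\ge t^2/4-O(z^2|t|+z^3).$$

It follows that $t^2=O(z^3)=O(q)$.

*The descent condition in (T).* Put $c_2=(1-a_1)/(2L_1+2\kappa)$. Take

$$\beta'\ge\max\Big\{2\kappa b,\ \frac{2b}{\tau a_1^2c_2},\ \frac2{a_1^2c_2}\Big\},$$

large enough also for the bound just proved, and suppose that $p\ge\beta'q$.

Then $|Z^THs^n|\le p/2$, so every trial has $\nabla f^Ts^t=-p|t|$. A trial either lies on the boundary of the trust region or has $|t|\ge p/(2\kappa)$. Thus

$$\|s\|\ge\min\{\Delta,\ p/(2\kappa)\}. \tag{5}$$

The first trial is therefore longer than $c_2p$. Suppose that some trial has length $\ell\le c_2p$, and consider the first such trial. By (5), $\ell>a_1c_2p$. If this trial is rejected, the next has length exactly $a_1\ell$.

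Both radii exceed $bq/\tau$, so the two trials have the same normal step. Their values of $|t|$ then differ by at least $(1-a_1)\ell$. Their values of $\mu$ differ by at least $p(1-a_1)\ell-\kappa\ell^2$.

Both trials are short. If both were rejected, (3) and (4) would bound this difference by $2L_1\ell^2$. We would get

$$p(1-a_1)\le(2L_1+\kappa)\ell\le(2L_1+\kappa)c_2p,$$

contrary to the choice of $c_2$.

In every case, then, the accepted step has $\|s\|\ge a_1^2c_2p\ge2\|s^n\|$. Hence $|t|\ge a_1^2c_2p/2\ge p/\beta'$. ∎

The corresponding fact for the line search is simpler.

**Lemma 5.4.** Assume (A1). For Algorithm 2.2 there are constants $\beta,\beta'$ such that, for small $\bar z$, every step taken from a point of $\mathcal D$ is admissible.

**Proof.** We have $\|d^t\|\le\kappa(p+\kappa\beta_0q)$. By Lemma 5.1(a),

$$\|d\|\le2\kappa z^2/c,\qquad \pi_k\ge\frac{\delta(d^n)}{2\|C\|}\ge\frac{c^3z^4}{2\beta_0}.$$

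The step $\alpha d$ reduces the merit function by at least $\alpha P-L_2(1+r_k)\alpha^2\|d\|^2$. Here $L_2$ bounds the second derivatives on a fixed compact set. Since $P\ge\eta_0r_k\pi_k$, the accepted $\alpha$ is at least some $\alpha_{\min}>0$ that is independent of $\beta$.

By concavity of $\delta$, condition (N) holds with $\beta=\beta_0/\alpha_{\min}$. If $p\ge2\kappa\beta_0q$, then $\nabla f^Td^t\le-p^2/(2\kappa)$, because the null space is a line. Thus (T) holds for large $\beta'$. ∎

We can now state the universality theorem. Write $N_k=k+z_0^{-2}$.

**Theorem 5.5.** Assume (A1)–(A2). There are constants $z_*,L>0$ such that, if (A3) holds, the following is true for every $k$ with $\theta_0,\dots,\theta_k\in K$.

(i) $\nabla C_k$ has full column rank, $y_k\ge1$, and $R^2\le g_k\le R^2+3$. Moreover,

$$\|C_k\|+p_k+q_k+z_k^2\le L/N_k,\qquad |g_{k+1}-g_k|\le LN_k^{-3/2}.$$

(ii) There is a real number $\gamma_k$ such that

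$$\theta_{k+1}=\phi_{\gamma_k}(\theta_k)+\varepsilon_k,\qquad |\gamma_k|\le LN_k^{-3/4},\qquad \|\varepsilon_k\|\le LN_k^{-5/4}.$$

(iii) If $|\psi(\theta_k)|\ge LN_k^{-1/2}$, then $\gamma_k$ has the sign of $\psi(\theta_k)$, and $|\gamma_k|\ge|\psi(\theta_k)|/(LN_k)$.

If $\theta_k\in K$ for all $k$, then $\{x_k\}$ is bounded, every limit point is feasible, and no limit point is a KKT point.

**Proof.** We show by induction that the iterates lie in $\mathcal D$ and that $h$ decreases. As long as this holds, the steps are admissible, by (A2) and Lemmas 5.3–5.4. Hence Lemma 5.2 applies.

On $\mathcal D$, $h$ lies between constant multiples of $z^4$. Each step therefore increases $h^{-1/2}$ by an amount between two positive constants. It follows that $z_k^2$ lies between constant multiples of $1/N_k$. In particular,

$$z_k=O(z_0),\qquad |g_k-g_0|=O\Big(\sum_jN_j^{-3/2}\Big)=O(z_0).$$

For small $z_*$, the bounds on $z$ and $g$ in the definition of $\mathcal D$ persist. Lemma 5.2 preserves the bound on $E$, and a small step from $y\ge1$ keeps $y$ positive. This completes the induction and, with Lemma 5.1, proves (i).

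Write the tangential step as $t_kZ_k$ and put $\gamma_k=\lambda(x_k)t_k=O(z_k^{3/2})$. Lemma 5.1(b) gives

$$\theta_{k+1}=\theta_k+\gamma_kV(\theta_k)+O(z_k^{5/2}).$$

Since $\phi_\gamma(\theta)=\theta+\gamma V(\theta)+O(\gamma^2)$, (ii) follows.

Suppose that $|\psi(\theta_k)|/z_k$ exceeds a sufficiently large constant. By Lemma 5.1(b), $Z_k^T\nabla f_k$ has the sign of $-\psi(\theta_k)$, and $p_k$ is at least a constant times $z_k^2|\psi(\theta_k)|$. Hence $p_k\ge\beta'q_k$, and (T) gives (iii).

Finally, every limit point has $C=0$ and $g\ge R^2$, whereas the only KKT point is the origin. ∎

We write $T_k=\gamma_0+\dots+\gamma_{k-1}$. By (ii),

$$\sum_{j\ge k}\|\varepsilon_j\|=O(N_k^{-1/4}),\qquad T_k=O(N_k^{1/4}). \tag{6}$$

In particular, the total error is $O(z_0^{1/2})$. The following corollary draws two consequences.

**Corollary 5.6.** In each of the following cases there is a problem (1) on which every method in (A2) has the stated behavior from a nonempty open set of starting points.

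(a) Given $j\ge1$, the iterates are bounded and their limit set is a $j$-dimensional torus.

(b) Given a polynomial field $V^\circ$, possibly with zeros, that points strictly inward on the boundary of a ball, the iterates are bounded and $T_k$ increases to infinity. A block $\theta^\circ$ of their coordinates follows the flow $\phi^\circ$ of $V^\circ$: for each fixed $T$,

$$\|\theta_l^\circ-\phi^\circ_{T_l-T_k}(\theta_k^\circ)\|=O(k^{-1/4})\quad\text{whenever } 0\le T_l-T_k\le T .$$

**Proof.** Take $\psi=1$ and $z_0$ small. If $\theta_k$ stays in $K$, then (iii) shows that $T_k$ increases to infinity.

(a) Let $V$ rotate the coordinates of $\mathbb C^j=\mathbb R^{2j}$ with rationally independent frequencies. Let $K$ be the set where all moduli lie in $[\frac12,2]$, and start with moduli near $1$. The flow consists of linear isometries, so $\phi_{-T_k}(\theta_k)$ has total variation $O(z_0^{1/2})$. Hence $\theta_k$ stays in $K$, and $\phi_{-T_k}(\theta_k)$ converges to some $\tilde\theta$.

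Since $\gamma_k\to0$, the limit set of $\{\theta_k\}$ is the closure of the orbit of $\tilde\theta$, which is a $j$-torus. By (i), $g_k$ converges and $(w_k,z_k)\to0$. So the limit set of $\{x_k\}$ is a graph over this torus.

(b) Let $V$ be the product of $V^\circ$ with a planar rotation, and let $K$ be the product of the ball with an annulus. Start in the interior of $K$. The flow preserves the radius in the annulus. In a shell along the boundary of the ball, it decreases the distance from the center. Errors of total size $O(z_0^{1/2})$ therefore cannot take $\theta_k$ out of $K$. The estimate follows from (6) and Gronwall's inequality. ∎

In the terminology of Ref. 20, part (b) produces an asymptotic pseudotrajectory. It applies to the Lorenz system, which points inward on a suitable large sphere.

### 5.2 Undecidability

A counter machine has configurations $\mathbf n=(n_0,n_1,\dots,n_M)$ of nonnegative integers. The label $n_0$ ranges over a finite set, and $n_0=0$ means that the machine has halted. One step maps $\mathbf n$ to $\mathbf n^+=\mathbf n+D(\mathbf n)$, where $D$ depends only on the label and on which counters are zero. There is a machine for which it is undecidable, given $\nu\in\mathbb N$, whether the run from $(1,\nu,0,\dots,0)$ halts (Ref. 21).

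We slow this machine down. Before each instruction, we insert three nested idle loops, each of length equal to the sum $\Sigma$ of the original counters. The loops use auxiliary counters of size $O(1+\Sigma)$. Raising $\Sigma$ by one now takes at least $\Sigma^3$ steps. Hence the configuration after $j$ steps satisfies

$$\|\mathbf n^{(j)}\|_\infty=O(1+\nu+j^{1/4}). \tag{7}$$

We need a polynomial field on a compact set that runs this machine in spite of the errors $\varepsilon_k$. Let

$$\theta=(\omega,\zeta,\chi,U)\in\mathbb C\times\mathbb C^{M+1}\times\mathbb R^{M+1}\times\mathbb R^{M+1},\qquad B=2\pi\max\|D\|_\infty .$$

Define $K$ by $\frac12\le|\omega|\le2$, $|\zeta_l|\le2$, $|\chi_l|\le2$, and $|U_l|\le B+3$, for $l=0,\dots,M$. For real polynomial maps $F$ and $G$ of $\theta$, let $V$ be the field

$$\dot\omega=\mathrm i\omega,\qquad \dot\zeta_l=\mathrm iF_l\zeta_l,\qquad \dot\chi_l=-\chi_l^2F_l,\qquad \dot U=G. \tag{8}$$

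It does not vanish on $K$. We take $\psi=\frac15-\chi_0$.

For $\chi_l>0$, put $X_l=1/\chi_l-2$ and $I_l=\zeta_l\exp(-\mathrm iX_l)$. Then $\dot X_l=F_l$, and $I_l$ is constant along orbits. Given $\vartheta>0$, we say that $\theta$ *encodes* $\mathbf n$ if

$$\|X-2\pi\mathbf n\|_\infty<\tfrac12,\qquad \|U\|_\infty<B+1,\qquad |\omega-1|<\vartheta,\qquad \max_l|I_l-1|<\vartheta .$$

The next lemma says that one turn of $\omega$ performs one step of the machine.

**Lemma 5.7.** There are $\vartheta\in(0,\frac14]$ and polynomial maps $F,G$ with rational coefficients with the following property. If $\theta$ encodes $\mathbf n$ and $n_0\ne0$, then the arc $\phi_t(\theta)$, $0\le t\le2\pi$, satisfies:

(a) It keeps a distance of at least $\frac14$ from the complement of $K$.

(b) At $t=2\pi$, we have $\|X-2\pi\mathbf n^+\|_\infty\le\frac14$ and $\|U\|_\infty\le B+\frac14$, and $\omega$ and the $I_l$ have their initial values.

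(c) $\psi>\frac1{20}$ on $[0,\pi]$. If $n_0^+\ne0$, this holds on $[0,2\pi]$. If $n_0^+=0$, then $\psi<-\frac15$ at $t=2\pi$.

**Proof.** Choose a continuous $\varrho:\mathbb C\to\mathbb R$ with $\varrho(\exp(\mathrm is))=s$ for $|s|\le1$. Choose a continuous map $\hat D(\chi)$ that equals $2\pi D(\mathbf n)$ whenever $\|X-2\pi\mathbf n\|_\infty\le1$ and $n_0\neq0$. Such a map exists by Tietze's theorem, because the finitely many labels and zero patterns correspond to sets of $\chi$ with disjoint closures.

With $[s]_+=\max\{s,0\}$, put

$$F_l^0=-\Lambda[\operatorname{Im}\omega]_+\,\varrho(\zeta_l)+\tfrac12[-\operatorname{Im}\omega]_+\,U_l,\qquad G^0=-\Lambda[\operatorname{Im}\omega]_+\,(U-\hat D(\chi)).$$

Fix $\Lambda$ large and $\eta>0$ small so that $(2B+2)\exp(-2\Lambda)+4\pi\eta\le\frac14$. By Weierstrass' theorem, choose $F,G$ with rational coefficients that are componentwise within $\eta/2$ of $F^0,G^0$ on $K$. Choose $\vartheta$ so that, on $K$, moving $\omega$ and each $\zeta_l$ by at most $\vartheta$ changes $F^0$ and $G^0$ by at most $\eta/2$.

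Along the arc, $|\omega-\exp(\mathrm it)|<\vartheta$ and $|\zeta_l-\exp(\mathrm iX_l)|<\vartheta$. Consider $[0,\pi]$. As long as the arc is in $K$ and $\|X-2\pi\mathbf n\|_\infty\le1$, we have, up to errors of size $\eta$,

$$\dot X=-\Lambda\sin t\,(X-2\pi\mathbf n),\qquad \dot U=-\Lambda\sin t\,(U-2\pi D(\mathbf n)).$$

Hence $\|X-2\pi\mathbf n\|_\infty\le\frac12+\pi\eta$ and $\|U\|_\infty\le B+1+\pi\eta$, so the two provisos persist. At $t=\pi$,

$$\|X-2\pi\mathbf n\|_\infty\le\tfrac12\exp(-2\Lambda)+\pi\eta,\qquad \|U-2\pi D(\mathbf n)\|_\infty\le(2B+1)\exp(-2\Lambda)+\pi\eta .$$

On $[\pi,2\pi]$ we have $\dot X=\frac12|\sin t|\,U$ and $\dot U=0$, again up to errors of size $\eta$. So $X$ stays within $\frac14$ of the segment from $2\pi\mathbf n$ to $2\pi\mathbf n^+$ in the maximum norm, and it ends within $\frac14$ of $2\pi\mathbf n^+$. Also $\|U\|_\infty\le B+\frac14$ on this interval. This proves (b).

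Throughout, $X_l\ge-1$, so $0<\chi_l\le1$, and (a) follows. For (c), note that $X_0\ge2\pi-1$ implies $\chi_0<\frac17$, while $|X_0|\le\frac14$ implies $\chi_0\ge\frac49$. ∎

Combining this field with Theorem 5.5 gives the second main result.

**Theorem 5.8.** There is a polynomial problem with rational coefficients that has the following property. For each method in (A2), with fixed constants, there is a computable sequence of rational starting points $x^\nu$ such that the iterates from $x^\nu$ are bounded, and converge if and only if the machine halts on input $\nu$. The same holds for all starting points in a neighborhood of $x^\nu$. In particular, convergence of the iterates is undecidable.

**Proof.** Use problem (1) with the field (8) and $\psi=\frac15-\chi_0$. Choose a rational $\theta_0$ that encodes $(1,\nu,0,\dots,0)$ with $\vartheta/2$ in place of $\vartheta$. Take $z_0=c_3(1+\nu)^{-4}$, where $c_3>0$ is a small rational number that does not depend on $\nu$. Complete these values to a rational point $x^\nu$ that satisfies (A3). This point is computable from $\nu$. The argument below also applies to all nearby starting points.

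Over any range of indices to which Theorem 5.5 applies,

$$\sum_k(1+\nu+N_k^{1/16})^2\|\varepsilon_k\|=O\big((1+\nu)^2z_0^{1/2}+z_0^{1/4}\big)=O(c_3^{1/4}). \tag{9}$$

As long as $\theta_k\in K$ and $\psi(\theta_k)\ge\frac1{40}$, we have $\gamma_k\ge1/(40LN_k)$. On this range define

$$\Theta(t)=\phi_{t-T_k}(\theta_k),\qquad T_k\le t<T_{k+1}.$$

Thus $\Theta$ follows the flow, except for a jump $\varepsilon_k$ at each time $T_{k+1}$.

We claim that $\Theta(2\pi j)$ is defined and encodes $\mathbf n^{(j)}$ whenever the machine has not halted after $j$ steps. This is true for $j=0$. Suppose that it holds up to $j$ and that $n_0^{(j+1)}\ne0$.

Compare $\Theta$ on $[2\pi j,2\pi(j+1)]$ with the exact arc that starts at $\Theta(2\pi j)$. By Gronwall's inequality, their distance is at most a constant times the total size of the jumps so far in this interval. By (9) and Lemma 5.7(a),(c), $\Theta$ remains in $K$ with $\psi\ge\frac1{40}$. Since $\sum1/N_k=\infty$, it reaches the time $2\pi(j+1)$.

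A jump $\varepsilon_k$ in this interval has $j\le T_{k+1}=O(N_k^{1/4})$. So, by (7), the endpoint of the exact arc has $\|X\|_\infty=O(1+\nu+N_k^{1/16})$. Since $dX_l/d\chi_l=-(X_l+2)^2$, the endpoint errors in $X$, $U$, $\omega$, and $I_l$ are bounded by a constant times the corresponding part of the sum (9).

For small $c_3$, the errors in $X$ and $U$ are below $\frac14$. The errors in $\omega$ and $I_l$, accumulated over all the intervals, are below $\vartheta/2$. Lemma 5.7(b) now proves the claim.

*The machine does not halt.* Then $\theta_k\in K$ for all $k$, so the iterates are bounded. We have $T_k\to\infty$, $\gamma_k\to0$, and $|\omega_k-\exp(\mathrm iT_k)|<\vartheta$. Hence the iterates do not converge.

*The machine halts at step $j+1$.* Let $\theta^*=\Theta(2\pi j)$. From the first index with $T_k\ge2\pi j$ onward, put

$$t_k=T_k-2\pi j,\qquad \tilde\theta_k=\phi_{-t_k}(\theta_k).$$

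We show by induction that $t_k\in[0,2\pi]$ and $\tilde\theta_k=\theta^*+O(z_0^{1/2})$. These conditions imply $\theta_k\in K$, by Lemma 5.7(a). By Lemma 5.7(c) and Theorem 5.5(iii), $\gamma_k$ is positive when $t_k$ is near $0$ and negative when $t_k$ is near $2\pi$. Since $|\gamma_k|$ is small, $t_{k+1}\in[0,2\pi]$. Moreover, $\|\tilde\theta_{k+1}-\tilde\theta_k\|=O(\|\varepsilon_k\|)$. This closes the induction and shows that $\tilde\theta_k$ converges to some $\tilde\theta$.

Because $\gamma_k\to0$, the limit points of $\{t_k\}$ form an interval. The function $t\mapsto\psi(\phi_t(\tilde\theta))$ is analytic and not identically zero. If the interval had interior points, this function would be nonzero at one of them, say $t^\circ$. By (iii), for large $k$ the sequence $\{t_k\}$ could then cross $t^\circ$ in one direction only, which is impossible.

Hence $t_k$ and $\theta_k$ converge. By Theorem 5.5(i), so does $x_k$. ∎

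### 5.3 Nontermination

In the examples above, $p_k+q_k\to0$. Theorem 5.8 of Ref. 1 asserts that Algorithm 2.1 always gives $\liminf(p_k+q_k)=0$. Lemma 5.5 of Ref. 1 asserts that $r_k$ stays bounded if the algorithm does not terminate. The hypotheses are that the $H_k$ are bounded, and that the data are $C^2$ and bounded, with their first two derivatives, on an open convex set containing the iterates and trial points. Our last result shows that both assertions fail.

**Theorem 5.9.** Fix any $b$, $\rho$, and $\kappa$. Let $\tau=\frac{19}{20}$, $a_1=\frac12$, and $\eta_1\le\frac15$. Let $\Delta_{\min}=\Delta_{\max}=d_0$ be sufficiently small. For $x\in\mathbb R^2$, take

$$f(x)=(1,0)\,x,\qquad C(x)=\sqrt{3/(10b)}\ \big(1+\|x\|^2-\|x\|^4\big).$$

From a nonempty open set of starting points, Algorithm 2.1 gives $x_k\to0$, $r_k\to\infty$, and $p_k\ge0.3$ for all $k$.

**Proof.** Scaling $C$ only rescales $b$, $\rho$, and $r_{-1}$. So we may assume that $b=\frac3{10}$, with $\rho$ and $r_{-1}$ arbitrary positive constants.

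Put $d_k=2^{-k}d_0$, $R_k=\|x_k\|$, and $\xi_k=R_k^2/d_k^2$. Let $\alpha_k$ be the angle between $x_k$ and $(-1,0)$, so that $p_k=\sin\alpha_k$. Let $\alpha_*=\arctan\frac13$. We start with $\xi_0$ near $\frac{20}9$ and $\alpha_0$ near $\alpha_*$. Here $o(1)$ denotes a quantity that is small, uniformly in $k$, when $d_0$ and these two initial deviations are small.

We prove by induction that iteration $k$ accepts the trial of radius $d_k$, and that

$$\xi_k=\tfrac{20}9+o(1),\qquad \alpha_k=\alpha_*+o(1),\qquad \sqrt{10}\,R_kr_k=\tfrac54+o(1).$$

Consider a trial radius $\Delta\in[d_k,d_0]$. The normal step points to the origin and has length $bq_k=(\frac35+O(R_k^2))R_k<\tau d_k$. Since $d_0$ is small, the tangential step reaches the boundary, and it turns toward $(-1,0)$. Its length is $tR_k$, where

$$t^2=\Delta^2/R_k^2-\tfrac9{25}+O(R_k^2).$$

The successive trial radii are therefore $d_0,d_1,\dots$, and

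$$\sqrt{10}\,[f(x_k+s)-f_k]=\big(\tfrac95-t+o(1)(1+t)\big)R_k,$$

$$\|x_k+s\|^2=\big(\tfrac4{25}+t^2+O(R_k^2)\big)R_k^2,\qquad \delta(s)=\big(\tfrac{12}5+o(1)\big)R_k^2,$$

$$h(x_k+s)-h_k=(2+o(1))\big(\|x_k+s\|^2-R_k^2\big).$$

Suppose that $\Delta\ge2d_k$, so that $k\ge1$. Then $t\ge\frac65-o(1)$, and $h$ increases. The penalty parameter is at least $r_{k-1}$, and $\sqrt{10}\,R_kr_{k-1}=\frac58+o(1)$. Hence

$$\sqrt{10}\,A/R_k\le t-\tfrac95-\tfrac54\big(t^2-\tfrac{21}{25}\big)+o(1)(1+t^2)<0,$$

and the trial is rejected.

For $\Delta=d_k$ we have $t=\frac3{10}+o(1)$, and

$$\sqrt{10}\,\mu(s)=\big(\tfrac32+o(1)\big)R_k,\qquad \sqrt{10}\,r_{k-1}\delta(s)/2\le\big(\tfrac34+o(1)\big)R_k .$$

Step 3 therefore resets $r_k$ to the claimed value. This gives $P=(1+o(1))\mu(s)$ and $A=(\frac14+o(1))\mu(s)$, so the trial is accepted.

Since $\arctan\frac34=2\alpha_*$, the new point satisfies

$$\xi_{k+1}=4-\tfrac45\xi_k+O(d_k^2),\qquad \alpha_{k+1}=2\alpha_*-\alpha_k+O\big(|\xi_k-\tfrac{20}9|+d_k^2\big).$$

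The first recursion contracts toward $\frac{20}9$, so $\sum_k|\xi_k-\frac{20}9|=o(1)$. The second then keeps $\alpha_k-\alpha_*$ uniformly small. This completes the induction. Finally, $\sin\alpha_*=1/\sqrt{10}>0.3$. ∎

The feasible set in this example is a circle on which $\nabla C\ne0$. All trial points lie in the unit ball, so the hypotheses of Ref. 1 hold.

The proof in Ref. 1 follows Ref. 3, with $q_k$ in place of $\|C_k\|$. However, $|A-P|$ contains a term of order $r_k\|C_k\|\|s\|^2$, in which this replacement cannot be made. In our example $q_k\to0$, while $\|C_k\|$ stays away from zero.

## 6 Concluding Remarks

Bounding the normal step by a multiple of $\|\nabla C\,C\|$ does not give composite-step methods the convergence property that descent methods have on polynomial problems. The normal step can keep redirecting the null space, and through this coupling the method can follow a prescribed polynomial flow. Every method whose steps satisfy (N) and (T) on the region $\mathcal D$ is affected. For these methods, no decidable condition on the data and the starting point is both necessary and sufficient for convergence of the iterates.

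The results have definite limits. Problem (1) is specially constructed, and its starting points lie in a thin open region near the feasible set. We make no claim about generic problems. The proofs use the exact null space, so they do not cover rank truncation or inexact tangential steps that leave this space. They also do not cover the original Byrd–Omojokun normal step without the safeguard. Theorem 5.9 concerns particular parameter values.

We do not know whether universality already occurs with a single constraint, or whether a Lipschitz error bound for the constraints restores convergence of the iterates.
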